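\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}
\def\bn{\mathbf{n}}
\def\Adv{\operatorname{Adv}}
\def\Ber{\operatorname{Ber}}
\def\MPC{\mathrm{MPC}}

\title{Amplifying the signal in weighted hidden cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the weighted hidden clique problem, the edge weights inside a hidden set of $k$ out of $n$ vertices follow a law $Q$, and all other weights follow a law $P$. We ask whether its statistical-computational gap is inherent. For a fixed pair $(P,Q)$, known reductions from planted clique at density $1/2$ apply only when $dQ/dP\le 2$. We give a reduction that increases the signal. It works in the multipartite model, where the clique has one vertex in each of $k$ known parts of possibly unequal sizes. If one graph hides its clique in this model, then so do two independent graphs with the same clique, at a polynomial cost in size. Consequently, the existence of a polynomial gap in the multipartite model does not depend on the edge density $p\in(0,1/2]$. Assuming multipartite hardness at density $1/2$ alone, we show that for every pair with bounded likelihood ratio there is $c>0$ such that all efficient tests fail in the usual model when $k\le n^c$. A quasi-polynomial form of the assumption gives a gap for Gaussian weights with any fixed mean. We also treat noisy starting assumptions and unknown distributions.
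\end{abstract}

\section{Introduction}
In the weighted hidden clique problem of Chatterjee et al.\ \cite{source}, one observes a weight on every pair of $n$ vertices. Either all the weights are independent samples from $P$, or those inside a hidden set of $k$ vertices come from $Q$ instead. For $P\ne Q$, exhaustive search tells the two cases apart once $k$ is a large multiple of $\log n$. The spectral tests of \cite{source} need $k$ of order $\sqrt n$. That paper asks whether a gap of this kind is inherent.

The usual way to answer such a question is a reduction from planted clique in $G(n,1/2)$. One edge of that graph carries a likelihood ratio of at most $2$, and no processing of the edge can increase this ratio. Each stronger signal has therefore required its own conjecture. The simplest example is planted clique in $G(n,1/4)$, which amounts to observing two independent graphs of density $1/2$ with the same clique. Hajek, Wu, and Xu \cite[Section 1.2]{HWX} posed the problem of deducing hardness at a fixed density below $1/2$ from hardness at density $1/2$.

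We solve a multipartite form of this problem, in which the clique has one vertex in each of $k$ known parts and the parts may have different sizes. Our results are the following.
\begin{itemize}
\item \textbf{The reduction.} We give an unconditional reduction that doubles the number of independent observations of each edge (Theorem \ref{thm:double}). It shows that multipartite planted clique has a polynomial gap either at all densities $p\in(0,1/2]$ or at none of them (Corollary \ref{cor:equiv}).
\item \textbf{Known distributions.} Multipartite hardness at density $1/2$ implies a polynomial gap in the model of \cite{source} for every pair $P\neq Q$ with bounded likelihood ratio (Theorem \ref{thm:bounded}). The amplification tolerates a constant rate of noise (Theorem \ref{thm:noisy}). Under a quasi-polynomial assumption it also reaches unbounded ratios, such as Gaussian shifts (Theorem \ref{thm:gauss}).
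\item \textbf{Unknown distributions.} Multipartite hardness at density $1/2$ also implies that, for $k=n^{o(1)}$, no efficient test is consistent for all mutually singular pairs (Theorem \ref{thm:unknown}).
\end{itemize}
The results have two limitations. We do not know how to derive the multipartite assumption from the ordinary planted clique conjecture. Also, the exponent of the hard range decreases as the signal grows, so we do not reach $k\approx\sqrt n$. The problem of \cite{HWX} in its original form thus remains open.

The reduction attaches to each ``parent'' vertex a part of ``children'', and turns each parent-child pair into a new vertex. The four edges between two such pairs are combined into two parities. The first parity forms an exact planted clique instance. The second has the same clique, but it satisfies many linear relations. We hide these relations by placing the construction at random positions in a larger graph. The main step is to show that the relations stay computationally hidden even from an observer who knows the clique.

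Section \ref{sec:related} reviews earlier work. Section \ref{sec:results} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:conc} lists open questions. The Appendix contains some standard tools.

We write $\delta_x$ for the point mass at $x$. For a law $\nu$ on $\F_2^r$, the law of a sum of $t$ independent samples from $\nu$ is denoted by $\nu^{*t}$.

\section{Related work}\label{sec:related}
The planted clique problem goes back to Jerrum \cite{Jerrum} and Ku\v{c}era \cite{Kucera}. Alon, Krivelevich, and Sudakov \cite{AKS} find cliques of size $\Omega(\sqrt n)$ in polynomial time. Barak et al.\ \cite{Barak} prove nearly matching sum-of-squares lower bounds.

Ma and Wu \cite{MW} reduce planted clique to Gaussian submatrix detection with a mean that tends to zero. Brennan, Bresler, and Huleihel \cite{BBH} treat general pairs $(P,Q)$, starting from planted clique at density $p$. For a fixed pair and $k=o(\sqrt n)$, their large-deviation condition forces $dQ/dP\le1/p$. Hajek, Wu, and Xu \cite{HWX} assume hardness at every constant density. As far as we know, no earlier reduction from planted clique in graphs reaches a fixed pair whose likelihood ratio exceeds that of the starting problem.

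Hirahara and Shimizu \cite{HS} prove that many forms of the planted clique conjecture are equivalent, and Nagda and Raghavendra \cite{NR} study the best possible advantage. These works amplify the success probability of an algorithm at a fixed density. Graph products do lower the density, see Alon et al.\ \cite{AAMMW}, Manurangsi, Rubinstein, and Schramm \cite{MRS}, and Ghosal, Hair, Jain, and Sahai \cite{GHJS}. The edges of a product graph are, however, far from independent. Our use of pairs of vertices is inspired by these products.

Brennan and Bresler \cite{BB} introduced planted clique with side information as a starting point for reductions. Their conjectures cover $k$-partite graphs with equal parts, and bipartite graphs whose sides have polynomially different sizes. Our assumption combines these two features, but it is not one of the conjectures they list. Hybrid arguments are standard in cryptography. Reductions that plant cliques of their own appear in Dughmi \cite{Dughmi}, and the hiding of general subgraphs in a random graph is studied by Abram et al.\ \cite{ABIKN}.

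\section{Problem setting and main results}\label{sec:results}
Under $\cG(n,P)$, the edges of the complete graph on $n$ vertices have independent weights with law $P$. Under $\cG(n,k,P,Q)$, a uniformly random set of $k$ vertices is chosen first, and the weights inside it have law $Q$ instead. We consider the problem
\begin{equation}\label{eq:test}
\cH_0: X\sim\cG(n,P)\qquad\text{vs.}\qquad \cH_1: X\sim\cG(n,k,P,Q).
\end{equation}
The \emph{risk} of a test $T$ is $R(T)=\P_0(T=1)+\P_1(T=0)$. Its \emph{advantage} is $|1-R(T)|$.

A \emph{test of size $s$} applies a measurable map $\psi:\R\to\{0,1\}^s$ to every weight. It then feeds the resulting bits to a circuit with at most $s$ gates, each of which is an arbitrary function of two bits. Tests of polynomial size include all polynomial-time algorithms that read the weights, or their likelihood ratios, to polynomially many digits. For weights in $\F_2^r$ we always take $\psi$ to be the identity, which is no restriction when $r=1$. Tests and reductions may use any randomness that is independent of the data. By averaging, this randomness can be fixed without decreasing the advantage.

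\subsection{The multipartite model}
A \emph{profile} is a list $\bn=(n_1,\dots,n_k)$ of positive integers, and $|\bn|=\sum_i n_i$. Consider $k$ known disjoint parts of these sizes, with a weight on every pair of vertices in different parts. Under the null hypothesis the weights are independent with law $P$. Under the alternative, one \emph{planted} vertex is chosen uniformly and independently from each part, and the weights between planted vertices have law $Q$ instead.

Let $\Adv_{P,Q}(\bn,s)$ be the supremum of the advantage over tests of size $s$. If $P$ is uniform on $\F_2^r$ and $Q=\nu$, we refer to the pair simply as $\nu$ and write $\Adv_\nu$. Up to complementing the edges, $\nu=\delta_0$ describes $r$ independent graphs of density $1/2$ with a common planted clique.

\begin{thm}[Doubling]\label{thm:double}
Let $\nu$ be a law on $\F_2^r$, and let $\nu^+=\nu^{*2}\otimes\nu^{*3}$, a law on $\F_2^{2r}$. Let $\bn$ be a profile, and let $a_i,b_i,c_i$ be positive integers with $a_ib_ic_i\le n_i$. Define two further profiles:
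\begin{itemize}
\item $\bn'$ has, for each $i$, one part of size $a_i$ and $a_i$ parts of size $b_i$;
\item $\bn''$ has, for each $i$, $a_ib_i$ parts of size $c_i$.
\end{itemize}
Then, for every $s$,
\[
\Adv_{\nu^+}(\bn,s)\ \le\ \Adv_\nu(\bn',3s)+2\Adv_\nu(\bn'',s).
\]
\end{thm}

If $\nu=\delta_0$ then $\nu^+=\delta_0$, so the number of graphs doubles. To iterate the theorem we need a class of profiles that is preserved by this construction.

\begin{defn}
A profile is \emph{$\theta$-spread} if $\sum_i n_i^{-1/\theta}\le1$. Let
\[
\Delta_{P,Q}(\theta,m,s)=\sup\big\{\Adv_{P,Q}(\bn,s):\ \bn\text{ is $\theta$-spread},\ \min_i n_i\ge m,\ |\bn|\le s\big\},
\]
with $\sup\emptyset=0$. For $\theta>1$, the pair $(P,Q)$ is \emph{$\theta$-hard} if $\Delta_{P,Q}(\theta,m,m^C)\to0$ as $m\to\infty$ for every constant $C$. It is \emph{hard} if it is $\theta$-hard for some $\theta>1$. The \emph{multipartite planted clique hypothesis} $\MPC(\theta)$ states that $(\Ber(1/2),\delta_1)$ is $\theta$-hard.
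\end{defn}

A profile with equal parts is $\theta$-spread exactly when $k\le|\bn|^{1/(1+\theta)}$. Thus $\theta\downarrow1$ corresponds to the usual square-root threshold, and the hypothesis becomes weaker as $\theta$ grows. We expect it to hold for all $\theta>1$, but we need it only for a single value, however large. As evidence, Proposition \ref{prop:lowdeg} shows that for every $\theta>1$, polynomials of degree $o(\log^2m)$ fail on all $\theta$-spread profiles with parts of size at least $m$.

A single doubling needs very little imbalance. Fix $\epsilon\in(0,1)$ and take $k\approx m^{\epsilon/2}$, $a_i=m$ and $b_i\approx m^{1+\epsilon}$, with all $c_i$ equal to a large power of $m$. Then $\bn''$ has equal parts, and the part sizes of $\bn'$ differ only by a factor of about $m^\epsilon$. For large $m$, both profiles are $\theta$-spread for some $\theta>1$ depending on $\epsilon$.

\subsection{Known distributions}
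Our main consequence for problem \eqref{eq:test} is the following.

\begin{thm}\label{thm:bounded}
Assume $\MPC(\theta)$. Let $Q\ll P$ with $dQ/dP\le M$, and let $j\ge0$ be an integer with $2^{2^j}\ge M$. Then $(P,Q)$ is hard. Moreover, if
\[
k\le n^c\qquad\text{for a constant }c<(1+\theta)^{-3^j},
\]
then every sequence of tests $T_n$ of polynomial size for \eqref{eq:test} satisfies $R(T_n)\to1$.
\end{thm}

For such pairs with $P\ne Q$, the optimal risk tends to $0$ once $k\ge(2+\epsilon)\log n/D_{\mathrm{KL}}(Q\|P)$ \cite[Theorem 3.4]{source}. So all of them have a polynomial gap. For example, if $\MPC(\theta)$ holds for all $\theta>1$, then a clique of size $n^{1/8-\epsilon}$ cannot be detected efficiently in $G(n,1/4)$. Some condition on $dQ/dP$ is necessary: for any $k_n\to\infty$, the proof of \cite[Proposition 3.3]{source} gives a pair with $Q\ll P$ for which thresholding the smallest weight succeeds.

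Within the multipartite model the implication can be reversed.

\begin{cor}\label{cor:equiv}
Suppose that $Q\ll P$, that $dQ/dP$ is bounded, and that some set $A$ has $P(A)\le1/2$ and $Q(A)=1$. Then $(P,Q)$ is hard if and only if $(\Ber(1/2),\delta_1)$ is hard. In particular, the pairs $(\Ber(p),\delta_1)$ with $0<p\le1/2$ are either all hard or all not hard.
\end{cor}

The starting problem need not be an exact clique.

\begin{thm}\label{thm:noisy}
Suppose that $(P_0,Q_0)$ is hard and that some set $A$ has $P_0(A)\le1/2$ and $Q_0(A)\ge0.99$. Then every pair with $Q\ll P$ and $dQ/dP$ bounded away from $0$ and $\infty$ is hard. In particular, for each such pair there is $c>0$ such that tests of polynomial size for \eqref{eq:test} have risk tending to $1$ when $k\le n^c$.
\end{thm}

The condition on $A$ holds, for instance, when $P_0=N(0,1)$ and $Q_0=N(2.4,1)$.

For unbounded ratios the number of doublings must grow with $n$. This calls for a quasi-polynomial assumption, of the type used for ordinary planted clique in \cite{GHJS}.

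\begin{thm}\label{thm:gauss}
Assume that there are $\theta>1$ and $\alpha>0$ such that, for all large $m$,
\begin{equation}\label{eq:quasi}
\Delta_{\Ber(1/2),\delta_1}\big(\theta,m,m^{(\log m)^\alpha}\big)\le\frac1{\log\log m}.
\end{equation}
Let $Q\ll P$, and suppose that $Q(\log (dQ/dP)>x)\le\exp(-x^\gamma)$ for some $\gamma>\log_23$ and all large $x$. If $k\le(\log n)^B$ for a constant $B$, then every sequence of tests $T_n$ of polynomial size for \eqref{eq:test} satisfies $R(T_n)\to1$.
\end{thm}

Since $\log_23<2$, this covers $P=N(0,1)$ and $Q=N(\mu,1)$ for every fixed $\mu$.

\subsection{Unknown distributions}
If $P$ and $Q$ are known and mutually singular, a single planted edge can be detected without error. The situation changes when the test may not depend on $Q$.

\begin{thm}\label{thm:unknown}
Assume $\MPC(\theta)$ for some $\theta>1$. Let $P$ be uniform on $[0,1]$ and let $k=n^{o(1)}$. For every sequence of tests $T_n$ of polynomial size, there is a fixed law $Q$ on $[0,1]$, singular with respect to $P$, such that $\limsup_nR(T_n)\ge1$.
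\end{thm}

This should be compared with \cite[Theorem 3.7]{source}, which proposes one efficient test for all pairs with $Q\not\ll P$ as soon as $k\to\infty$. Its proof uses an interval $I$ with $P(I)=0<Q(I)$. Such an interval need not exist, for example when $P$ is uniform and $Q$ is the Cantor distribution. Theorem \ref{thm:unknown} shows that, under our hypothesis, some additional condition of this kind is needed.

\section{Proofs}\label{sec:proofs}
We often use the following fact. Suppose that each entry in some collection has its own uniform summand, which is independent of all other variables and appears in no other entry. Then these entries are independent and uniform, and they are independent of everything that does not involve those summands. We say that the summands \emph{mask} the entries.

\subsection{Proof of Theorem \ref{thm:double}}
\begin{proof}
We may assume $n_i=a_ib_ic_i$. Indeed, a part can be enlarged by adding vertices with uniform weights and then permuting the part at random.

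\medskip\noindent\textit{Notation and plan.}
Label the parts of $\bn'$ as follows. For each $i$ there is a part $A_i$ of $a_i$ \emph{parents}, and each $x\in A_i$ has its own part $B_x$ of $b_i$ \emph{children}. The parts of $\bn''$ are indexed by the children: each $u\in B_x$ with $x\in A_i$ has a part $C_u$ of $c_i$ \emph{slots}. These parents, children and slots form \emph{group} $i$. The $i$th part of $\bn$ is the set of all slots in group $i$.

All pairs considered below join two different groups. The letters $u,v$ always denote children, with parents $x,y$ respectively. We write a weight in $\F_2^{2r}$ as $(Y^1,Y^2)$, and call $Y^1,Y^2\in\F_2^r$ its two \emph{layers}.

Let $\cG_0,\cG_1$ be the null and alternative laws for $(\bn,\nu^+)$. Define $\cG'_0,\cG'_1$ for $(\bn',\nu)$ and $\cG''_0,\cG''_1$ for $(\bn'',\nu)$ in the same way. We construct randomized maps $\Phi,\Psi_0,\Psi_1$ that satisfy the exact identities
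\begin{equation}\label{eq:hybrid}
\Psi_\ell(\cG''_0)=\cG_\ell,\qquad \Psi_\ell(\cG''_1)=\Phi(\cG'_\ell),\qquad \ell=0,1.
\end{equation}

\medskip\noindent\textit{The map $\Phi$.}
The input is an array $X$ on the profile $\bn'$. Choose independent uniform slots $\sigma(u)\in C_u$ and independent variables $N_{uv}\sim\nu$. Set
\begin{equation}\label{eq:phi}
Y^1_{\sigma(u)\sigma(v)}=X_{uv}+X_{xy},\qquad
Y^2_{\sigma(u)\sigma(v)}=X_{uy}+X_{xv}+N_{uv}.
\end{equation}
All other pairs of slots receive independent uniform weights.

\medskip\noindent\textit{The null hypothesis.}
Let $X\sim\cG'_0$. The variables $X_{uv}$ mask the first layer in \eqref{eq:phi}. Hence the first layer of $\Phi(X)$ is uniform and independent of the second.

The map $\Psi_0$ takes an array $Z$ on the profile $\bn''$. It draws its own $X\sim\cG'_0$ and an independent uniform first layer, and sets
\[
Y^2_{gh}=X_{uy}+X_{xv}+Z_{gh}\qquad\text{for all }g\in C_u,\ h\in C_v.
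\]
If $Z\sim\cG''_0$, every entry is masked and the output has law $\cG_0$. If $Z\sim\cG''_1$, let $\sigma(u)$ be the planted slot of $C_u$. Then the pairs $\sigma(u)\sigma(v)$ satisfy the second formula of \eqref{eq:phi} with $N_{uv}=Z_{\sigma(u)\sigma(v)}$, and all other entries are masked. This proves \eqref{eq:hybrid} for $\ell=0$.

\medskip\noindent\textit{The law of $\Phi(X)$ under the alternative.}
Let $X\sim\cG'_1$. Its planted set consists of one parent $x_i\in A_i$ for each $i$, and one child $x^*\in B_x$ for every parent $x$, whether or not $x$ is planted. Call the children $x^*$ \emph{special} and the other children \emph{ordinary}. Put
\[
S=\{\sigma(x_i^*):1\le i\le k\}.
\]
This set contains one uniform slot from each group, independently over the groups. Condition on the planted set and on $\sigma$. The two layers use disjoint sets of weights of $X$, so they are independent.

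Consider the first layer. If $u$ or $v$ is ordinary, then $X_{uv}$ masks the entry in \eqref{eq:phi}. The remaining entries are $X_{x^*y^*}+X_{xy}$, one for each pair of parents. They are independent. Such an entry has law $\nu^{*2}$ if $x$ and $y$ are both planted, and it is uniform otherwise. Thus the first layer has independent entries, with law $\nu^{*2}$ inside $S$ and the uniform law elsewhere.

For the second layer we change variables. Put
\[
\xi_{xy}=X_{x^*y}+X_{xy^*},\qquad\text{and}\qquad W_{uy}=X_{uy}+X_{xy^*}\quad\text{for ordinary }u.
\]
The variables $\xi_{xy}$ are indexed by unordered pairs of parents and are independent. The law of $\xi_{xy}$ is $\nu^{*2}$ if $x$ and $y$ are both planted, and it is uniform otherwise. Each $W_{uy}$ is masked by $X_{uy}$, so these variables are independent, uniform, and independent of $\xi$. Since the characteristic is $2$, the second formula of \eqref{eq:phi} becomes, for ordinary $u$ and $v$,
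\begin{equation}\label{eq:layer2}
\begin{aligned}
Y^2_{\sigma(x^*)\sigma(y^*)}&=\xi_{xy}+N_{x^*y^*},\\
Y^2_{\sigma(u)\sigma(y^*)}&=W_{uy}+N_{uy^*},\\
Y^2_{\sigma(u)\sigma(v)}&=W_{uy}+W_{vx}+\xi_{xy}+N_{uv}.
\end{aligned}
\end{equation}
In this form, each ordinary child contributes only its own independent uniform vector $W_{u\cdot}$. We can therefore give such a vector to every one of its slots, without knowing which slot is used.

\medskip\noindent\textit{The map $\Psi_1$.}
The input is an array $Z$ on the profile $\bn''$. The map draws the parents $x_i$, the special children $x^*$ and their slots $\sigma(x^*)$, which determine $S$. It draws the first layer and the variables $\xi_{xy}$ from the laws just described. For every slot $g$ of an ordinary child and every parent $y$ in another group, it draws an independent uniform $W_{gy}$. With fresh independent $N$ variables of law $\nu$, it sets
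\begin{equation}\label{eq:psi1}
\begin{aligned}
Y^2_{\sigma(x^*)\sigma(y^*)}&=\xi_{xy}+N_{x^*y^*},\\
Y^2_{g\,\sigma(y^*)}&=W_{gy}+N_{gy^*},\\
Y^2_{gh}&=W_{gy}+W_{hx}+\xi_{xy}+Z_{gh},
\end{aligned}
\end{equation}
for all $g\in C_u$ and $h\in C_v$ with $u,v$ ordinary. Every remaining pair contains an unused slot of a special child, and receives an independent uniform entry.

Suppose $Z\sim\cG''_0$. The entries in the third line of \eqref{eq:psi1} are masked by $Z$. Once they are set aside, those in the second line are masked by $W$. Those in the first line are independent, with law $\nu^{*3}$ inside $S$ and the uniform law elsewhere. So the output has law $\cG_1$, with planted set $S$.

Suppose $Z\sim\cG''_1$. For ordinary $u$, let $\sigma(u)$ be the planted slot of $C_u$. An entry in the third line is masked by $Z_{gh}$ unless $g=\sigma(u)$ and $h=\sigma(v)$. Set the masked entries aside. A variable $W_{gy}$ with $g\ne\sigma(u)$ now appears in only one entry, in the second line, and it masks that entry. What remains is exactly \eqref{eq:layer2}, with
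\[
W_{uy}=W_{\sigma(u)y},\qquad N_{uy^*}=N_{\sigma(u)y^*},\qquad N_{uv}=Z_{\sigma(u)\sigma(v)}.
\]
So the output has law $\Phi(\cG'_1)$. This proves \eqref{eq:hybrid} for $\ell=1$.

\medskip\noindent\textit{Conclusion.}
Let $T$ be a test of size $s$ for $(\bn,\nu^+)$. Compare its acceptance probabilities along the chain
\[
\cG_0,\qquad\Phi(\cG'_0),\qquad\Phi(\cG'_1),\qquad\cG_1.
\]
By \eqref{eq:hybrid}, the three consecutive differences are, in absolute value, the advantages of $T\circ\Psi_0$, $T\circ\Phi$ and $T\circ\Psi_1$.

Fix the randomness of each composed test without decreasing its advantage. Every output bit of $\Psi_\ell$ is then a constant, or an input bit plus a constant. So $T\circ\Psi_\ell$ has size $s$. Every output bit of $\Phi$ is a function of at most two input bits, and $T$ reads at most $2s$ bits. So $T\circ\Phi$ has size $3s$. The triangle inequality completes the proof.
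\end{proof}

\subsection{Proofs of Theorem \ref{thm:bounded} and Corollary \ref{cor:equiv}}
We first choose the sizes in Theorem \ref{thm:double}.

\begin{lem}\label{lem:sizes}
Let $\theta\ge1$, $\epsilon>0$ and $\theta'=(1+\epsilon)\big((1+\theta)^3-1\big)$. For every $\tau\ge4^{1/\epsilon}$ and every $s$,
\[
\Delta_{\nu^+}(\theta',\tau^{\theta'},s)\le3\,\Delta_\nu(\theta,\tau^\theta,3s).
\]
In particular, if $\nu$ is $\theta$-hard, then $\nu^+$ is $\theta'$-hard whenever $1+\theta'>(1+\theta)^3$.
\end{lem}

\begin{proof}
Let $\bn$ be $\theta'$-spread, with $\min_in_i\ge\tau^{\theta'}$ and $|\bn|\le s$. Put $t_i=n_i^{1/\theta'}$, so that $t_i\ge\tau$ and $\sum_i1/t_i\le1$. Fix $i$ and drop it from the notation. Define successively
\[
d_0=2t,\quad a=\lceil d_0^\theta\rceil,\quad d_1=ad_0,\quad b=\lceil d_1^\theta\rceil,\quad d_2=bd_1,\quad c=\lceil d_2^\theta\rceil,\quad d_3=cd_2.
\]
We have $2d_{l+1}\le4d_l^{1+\theta}\le(2d_l)^{1+\theta}$. Hence $4t\,abc=2d_3\le(4t)^{(1+\theta)^3}$. Since $4\le t^\epsilon$, this gives $abc\le t^{\theta'}=n_i$.

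Next,
\[
a^{-1/\theta}+a\,b^{-1/\theta}\le\frac1{d_0}+\frac a{d_1}=\frac1t,
\qquad
ab\,c^{-1/\theta}\le\frac{ab}{d_2}=\frac1{2t}.
\]
Summing over $i$ shows that $\bn'$ and $\bn''$ are $\theta$-spread. All their parts have size at least $\tau^\theta$. Since $c\ge2$, we have $a+ab\le abc$, so both profiles have at most $|\bn|$ vertices. Theorem \ref{thm:double} now gives the inequality.

For the last claim, take $\tau=m^{1/\theta'}$ and $s=m^C$. Then $3s$ is bounded by a fixed power of $\tau^\theta$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Complementing the edges, $\MPC(\theta)$ says that $\delta_0$ on $\F_2$ is $\theta$-hard. Apply Lemma \ref{lem:sizes} $j$ times. With $r=2^j$, we find that $\delta_0$ on $\F_2^r$ is $\theta'$-hard whenever $1+\theta'>(1+\theta)^{3^j}$.

The set $\{0\}$ has probability $p=2^{-r}\le1/M$ under the uniform law and $q=1$ under $\delta_0$. By Lemma \ref{lem:kernel}, the pair $(P,Q)$ is $\theta'$-hard for the same values of $\theta'$. Choose $\theta'$ so that also $c<1/(1+\theta')$, and apply Lemma \ref{lem:forget}.
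\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equiv}]
One direction is Theorem \ref{thm:bounded}. For the other, apply Lemma \ref{lem:kernel} with starting pair $(P,Q)$ and the given set $A$. Here $p\le1/2$ and $q=1$, and the likelihood ratio of the target pair $(\Ber(1/2),\delta_1)$ lies in $[0,2]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noisy}}
\begin{proof}
As in von Neumann's construction of reliable circuits \cite{vN}, we use majorities to remove noise faster than doubling creates it. Let $\nu_\eta=\Ber(\eta)$, viewed as a law on $\F_2$. Its likelihood ratio with respect to the uniform law takes the values $2\eta$ and $2(1-\eta)$. By Lemma \ref{lem:kernel} and the assumption on $A$, the law $\nu_{0.01}$ is hard.

Suppose that $\nu=\nu_\eta$ is hard for some $\eta\le0.01$. Two applications of Lemma \ref{lem:sizes} show that
\[
\nu^{*4}\otimes\nu^{*6}\otimes\nu^{*6}\otimes\nu^{*9}
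\]
is hard. Consider the majority of the first three bits. Under the uniform law it is a fair bit. Under the displayed law it equals $1$ with probability at most
\[
(4\cdot6+4\cdot6+6\cdot6)\eta^2=84\eta^2\le0.84\eta.
\]
By Lemma \ref{lem:kernel}, the law $\nu_{0.84\eta}$ is hard. Repeating this step finitely often shows that $\nu_\eta$ is hard for arbitrarily small $\eta>0$.

Now let $1/M\le dQ/dP\le M$, where $M\ge2$. Choose $j$ with $p=2^{-2^j}\le1/(2M)$. Then choose $\eta$ such that $\nu_\eta$ is hard and $5^j\eta\le1/(2M)$. Each doubling multiplies the probability of a nonzero value by at most $5$. So $j$ doublings give a hard law on $\F_2^{2^j}$ whose mass at $0$ is $q\ge1-1/(2M)$. We have $(1-q)/(1-p)\le1/M$ and $q/p\ge M$. Lemmas \ref{lem:kernel} and \ref{lem:forget} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
\begin{proof}
Let $T_n$ have size $s=n^C$, where $C\ge1$. Put $\lambda=\log\log n$ and fix $\beta$ with $1/\gamma<\beta<1/\log_23$. Let $j$ be the least integer such that $r=2^j\ge\lambda^\beta$. Then
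\[
3^j=r^{\log_23}=o(\lambda)\qquad\text{and}\qquad r^\gamma/\lambda\to\infty.
\]

Let $\zeta=Q(dQ/dP>2^{r-1})$. The tail assumption and the bound $k\le e^{B\lambda}$ give $k^2\zeta\to0$. Let $Q'$ be $Q$ conditioned on $dQ/dP\le2^{r-1}$. For large $n$ we have $dQ'/dP\le2^r$. Replacing $Q$ by $Q'$ changes the risk of any test by at most $k^2\zeta$.

Define $\theta_0=\theta$ and $\theta_{l+1}=2\big((1+\theta_l)^3-1\big)$. Then $2+2\theta_{l+1}\le(2+2\theta_l)^3$, so
\[
\theta_j\le(2+2\theta)^{3^j}=(\log n)^{o(1)}.
\]
Put $\tau=\lfloor n/k\rfloor^{1/\theta_j}$ and $m=\tau^\theta$. Both $\log\tau$ and $\log m$ equal $(\log n)^{1-o(1)}$. In particular, $\tau\ge\max(k,4)$ for large $n$. Hence the profile of Lemma \ref{lem:forget} is $\theta_j$-spread, with parts of size at least $\tau^{\theta_j}$.

Apply Lemma \ref{lem:forget}, then Lemma \ref{lem:kernel} with $A=\{0\}\subset\F_2^r$, and then Lemma \ref{lem:sizes} $j$ times with $\epsilon=1$. This gives
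\[
|1-R(T_n)|\le k^2\zeta+3^j\,\Delta_{\Ber(1/2),\delta_1}\big(\theta,m,2\cdot6^jn^C\big).
\]
For large $n$ we have $2\cdot6^jn^C\le m^{(\log m)^\alpha}$. By \eqref{eq:quasi}, the last term is at most $3^j/\log\log m$. This tends to $0$ because $\log\log m\sim\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unknown}}
\begin{proof}
Let $\psi_n$ be the map that $T_n$ applies to the weights. We construct integers $n_1<n_2<\cdots$, finite families $\cC_j$ of disjoint compact sets of positive $P$-measure, and laws $Q_j$. Each $Q_j$ is a mixture of the uniform laws on the members of $\cC_j$. Start with $\cC_1=\{[0,1]\}$, $Q_1=P$ and $n_0=0$.

The ratio $dQ_j/dP$ is bounded and $k=n^{o(1)}$. By Theorem \ref{thm:bounded}, there is $n_j>n_{j-1}$ such that $T_{n_j}$ has risk at least $1-1/j$ for the pair $(P,Q_j)$. Split each member of $\cC_j$ according to the finitely many values of $\psi_{n_j}$. In each resulting piece $D$ with $P(D)>0$, choose a compact set $K_D\subset D$ with $0<P(K_D)\le P(D)/2$. These sets form $\cC_{j+1}$. The law $Q_{j+1}$ spreads the mass $Q_j(D)$ uniformly over $K_D$.

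Let $Q$ be a weak subsequential limit of the laws $Q_j$. For $K\in\cC_j$ and $i\ge j$ we have $Q_i(K)=Q_j(K)$. Since $K$ is closed, $Q(K)\ge Q_j(K)$. These lower bounds sum to $1$ over $K\in\cC_j$, so they are all equalities. The union of $\cC_j$ has $P$-measure at most $2^{1-j}$, and hence $Q$ is singular with respect to $P$.

Finally, $\psi_{n_j}$ is constant on each member of $\cC_{j+1}$. It therefore has the same law under $Q$, $Q_{j+1}$ and $Q_j$. So $T_{n_j}$ has risk at least $1-1/j$ for $(P,Q)$ as well.
\end{proof}

\section{Conclusions and future work}\label{sec:conc}
In the multipartite model, any constant number of independent observations of each edge preserves the existence of a polynomial gap. A single assumption at density $1/2$ therefore accounts for a gap in every weighted hidden clique problem with $P\ne Q$ and bounded likelihood ratio. Several questions remain.
\begin{enumerate}
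\item Can one start from equal parts, or from ordinary planted clique? If $a_i=b_i=m$ in Theorem \ref{thm:double}, then $\bn'$ has more than $km$ parts of size $m$. This lies on the easy side of the square-root threshold, so the present construction needs some imbalance.
\item Can the hard range in Theorem \ref{thm:bounded} be extended to $k\le n^{1/2-\epsilon}$? Can the range in Theorem \ref{thm:gauss} be made polynomial?
\item Does Theorem \ref{thm:noisy} hold for every hard starting pair with $P_0\ne Q_0$? Taking parities weakens a faint signal more than doubling strengthens it, so a different construction seems necessary.
\end{enumerate}

\appendix
\section{Appendix}

\subsection{Changing the weights}
The following entrywise reduction is standard. Versions of it appear in \cite{MW,HWX,BBH}.

\begin{lem}\label{lem:kernel}
Let $A$ be a set with $p=P_0(A)<q=Q_0(A)$. Suppose that $Q\ll P$ and
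\[
\frac{1-q}{1-p}\le\frac{dQ}{dP}\le\frac qp,
\]
where $q/0=\infty$. Then $\Adv_{P,Q}(\bn,s)\le\Adv_{P_0,Q_0}(\bn,Ks)$ for all $\bn$ and $s$, with a constant $K$ depending only on $A$. For $A=\{0\}\subset\F_2^r$ one may take $K=2r$. In particular, if $(P_0,Q_0)$ is $\theta$-hard, then so is $(P,Q)$.
\end{lem}

\begin{proof}
By assumption,
\[
L_1=\frac{(1-p)Q-(1-q)P}{q-p}\qquad\text{and}\qquad L_0=\frac{qP-pQ}{q-p}
\]
are probability measures. They satisfy $pL_1+(1-p)L_0=P$ and $qL_1+(1-q)L_0=Q$. For each edge, draw one sample from $L_1$ and one from $L_0$ in advance. Output the first if the given weight lies in $A$, and the second otherwise. This maps each hypothesis for $(P_0,Q_0)$ to the corresponding hypothesis for $(P,Q)$.

Once the samples are fixed, each of the at most $2s$ bits read by a test is a function of one indicator $1\{X_e\in A\}$. For real weights, the map $\psi$ supplies this indicator. For weights in $\F_2^r$, it is computed by a fixed circuit, and $r-1$ gates suffice when $A=\{0\}$.
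\end{proof}

\subsection{Forgetting the partition}
\begin{lem}\label{lem:forget}
Let $\bn$ have $k$ parts, each of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$, with $|\bn|=n$. Every test of size $s$ for \eqref{eq:test} has advantage at most $\Adv_{P,Q}(\bn,s)$. In particular, if $(P,Q)$ is $\theta$-hard and $k\le n^c$ with $c<1/(1+\theta)$, then tests of polynomial size for \eqref{eq:test} have risk tending to $1$.
\end{lem}

\begin{proof}
Given a multipartite instance, put independent weights with law $P$ on the pairs inside each part, and permute all vertices at random. The two hypotheses become those of \eqref{eq:test}. Fixing this randomness proves the first claim. For the second, when $n$ is large we have $\lfloor n/k\rfloor\ge\max(k^\theta,\sqrt n)$. So $\bn$ is $\theta$-spread, and the definition of hardness applies with $m=\sqrt n$.
\end{proof}

\subsection{Low-degree evidence for the hypothesis}
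The next bound is the usual low-degree calculation (see \cite{Hopkins}), carried out for unequal parts.

\begin{prop}\label{prop:lowdeg}
Consider the pair $(\Ber(1/2),\delta_1)$ on a profile $\bn$, and put $\rho=\sum_i1/n_i$. Every polynomial $f$ of degree at most $D\ge1$ in the edge indicators satisfies
\[
(\E_1f-\E_0f)^2\le\Big(\exp\big(\rho e^{2\sqrt D}\big)-1\Big)\operatorname{Var}_0f.
\]
If $\bn$ is $\theta$-spread with $\theta>1$ and $\min_in_i\ge m$, then $\rho\le m^{-(1-1/\theta)}$. The factor on the right then tends to $0$ for $D=o(\log^2m)$.
\end{prop}

\begin{proof}
The functions $\chi_H=\prod_{e\in H}(2X_e-1)$ form an orthonormal basis under the null hypothesis. If $S$ is the planted set, then $\E_1\chi_H=\P(V(H)\subset S)$. By the Cauchy--Schwarz inequality, it suffices to bound the sum of the squares of these probabilities over $1\le|H|\le D$.

For each $t$, we have $\sum_{|U|=t}\P(U\subset S)^2\le\rho^t/t!$. There are at most $e^{2t\sqrt D}$ graphs on $t$ given vertices with at most $D$ edges. This is clear if $t\le\sqrt D$. Otherwise put $x=D/t^2<1$, and bound their number by
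\[
x^{-D}(1+x)^{t^2/2}\le\exp\big(2D\log(t/\sqrt D)+D/2\big)\le e^{2t\sqrt D}.
\]
Summing over $t\ge1$ gives the inequality. The bound on $\rho$ follows from $n_i^{-1}\le m^{-(1-1/\theta)}n_i^{-1/\theta}$.
\end{proof}

\end{document}
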